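\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{alg}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\mc}{\mathcal}
\newcommand{\op}{\operatorname}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\FSA}{F^{\mathrm{SA}}}

\title{Stochastic Nash equilibrium seeking under restricted cocoercivity:\\ the sharp trade-off between samples and computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples each of $N$ agents needs to reach a stochastic Nash equilibrium of fixed accuracy when the pseudogradient is restricted cocoercive. The answer depends on how often the sampled costs may be evaluated. With polynomially many evaluations it is $\Theta(N^2)$, and the stochastic forward-backward method is optimal. With $Q\le 2^N$ evaluations it is $\Theta\big((N\log N/\log Q)^2+(N\log N)^{2/3}\big)$, and with unlimited evaluations it is $\Theta(\sqrt N\log N)$. We also find the trade-off for restricted strongly monotone games. The bounds match up to constant factors and use no complexity-theoretic conjecture.
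\end{abstract}

\section{Introduction}

In a stochastic Nash equilibrium problem (SNEP), each agent minimizes an expected cost that depends on the decisions of the others. The distribution of the uncertainty is unknown, so the agents work with samples, for instance past demands in a market or past travel times in a road network. In a large network, it matters whether the amount of data that \emph{each} agent needs grows with the number of agents, and how fast.

Distributed algorithms for these problems often rely on monotonicity that holds only with respect to a solution. Under partial-decision information the agents keep estimates of each other's decisions, and the resulting extended operator is only restricted monotone \cite{pavel,gadjov}. Franci and Grammatico \cite{FG} showed that this suffices in the stochastic case too: the forward-backward (FB) method with increasing batches converges almost surely if its forward operator is \emph{restricted cocoercive}. Restricted properties are also imposed directly on the pseudogradient, to cover games that are not monotone \cite{loizou,TN}.

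The result in \cite{FG} is asymptotic, and it leaves open what the weaker assumption costs. To compare the available bounds, let decisions and marginal costs be bounded and ask that no agent can gain more than a fixed $\varepsilon$. The total variance and the squared diameter are then of order $N$. Mini-batch analyses such as \cite{iusem,DDJ} give $O(N^2)$ samples per agent, up to logarithms, and restricted strong monotonicity gives $O(N)$ \cite{loizou}. For monotone games, recursive regularization needs only $O(N\log^5N)$ samples; see \cite{CL} and \cite[Cor.~2.2]{alacaoglu}. Sample bounds for monotone games with shared constraints are given in \cite{tao}. Finally, $O(N\log N)$ samples suffice to estimate the whole game on a fine grid, at exponential computational cost. We are not aware of matching lower bounds under restricted cocoercivity, nor of a method for this class with $o(N)$ samples per agent.

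In this paper we obtain both. Our contributions are the following.
\begin{itemize}
\item Under restricted cocoercivity, every method with polynomially many evaluations needs $\Omega(N^2)$ samples per agent, even with full information. Hence the stochastic FB method is optimal among such methods, and the restricted assumption costs almost quadratically more than monotonicity.
\item More computation can replace samples. We introduce an FB method that searches over deviations of $k$ agents, and we prove that it attains the optimal trade-off for all budgets between $N^{10}$ and $2^N$ evaluations.
\item We determine the sample complexity with unlimited computation, and the corresponding trade-off for restricted strongly monotone games.
\end{itemize}
The table gives the order of the number of samples per agent for three budgets.
\begin{center}
\begin{tabular}{l|cc}
Evaluations & Restricted cocoercive & Restricted strongly monotone\\\hline
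polynomial & $N^2$ & $N$\\
$2^N$ & $(N\log N)^{2/3}$ & $(N\log N)^{1/2}$\\
unlimited & $\sqrt N\log N$ & $(N\log N)^{1/2}$
\end{tabular}
\end{center}
The gap between the rows is caused by the noise: with exact evaluations, these games can be solved in polynomial time \cite{AFSZ}. A similar trade-off is conjectured to be optimal in sparse principal component analysis \cite{DKWB}. Here optimality can be proved, because the costs are accessed through evaluations.

Our lower bounds encode a long path in a fixed-point problem. This idea is due to Hirsch, Papadimitriou and Vavasis \cite{HPV}. It was applied to games by Babichenko \cite{babichenko} and combined with error-correcting codes by Rubinstein \cite{rubinstein}. Those works count exact queries and impose no monotonicity. We hide the path also from an observer who sees entire sampled cost functions, and we place it inside a restricted cocoercive game.

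\noindent{\bf Paper organization.} Section~\ref{sec_prel} collects some tools and Section~\ref{sec_setup} describes the problem. The algorithms and the main results are in Sections~\ref{sec_co} and~\ref{sec_sm}. Section~\ref{sec_lemma} proves a fundamental lemma, from which Section~\ref{sec_upper} derives the upper bounds. Sections~\ref{sec_path} and~\ref{sec_lower} prove the lower bounds, and Section~\ref{sec_end} concludes.

\section{Preliminaries and notation}\label{sec_prel}

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_0$ for the number of nonzero entries of $x$, and $a_+=\max\{a,0\}$. The projection onto a closed convex set $S$ is $\op{proj}_S$. Logarithms are natural. The notation $a\asymp b$ means $a=O(b)$ and $b=O(a)$.

\noindent{\bf Concentration.} If $X$ is a sum of $n$ independent random variables, each with values in an interval of length $l$, then $\PP(|X-\EE X|\ge t)\le2\exp(-2t^2/(nl^2))$ (Hoeffding's inequality).

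\noindent{\bf Information.} We use Fano's inequality for lists. Let $Z$ be uniform on a finite set $\mc Z$. Suppose that, for each value of $Z$, the law of the data has Kullback--Leibler divergence at most $I$ from one fixed law. A list of at most $J<|\mc Z|$ elements, computed from the data and independent randomness, then satisfies
\begin{equation}\label{eq_fano}
\PP(Z\text{ is in the list})\le\frac{I+\log2}{\log(|\mc Z|/J)} .
\end{equation}
A random sign with mean $a$ has divergence at most $a^2$ from a fair sign.

\section{Stochastic Nash equilibrium problems with limited samples}\label{sec_setup}

\subsection{Problem setup}

Each agent $i\in\{1,\dots,N\}$ chooses $x_i\in[-1,1]$ and has the cost $\JJ_i(x)=\EE[f_i(x,\xi_i)]$, where $x\in\Omega=[-1,1]^N$. Let
$$F_i(x,\xi_i)=\partial_{x_i}f_i(x,\xi_i),\qquad F=\op{col}(F_1,\dots,F_N),\qquad \FF(x)=\EE[F(x,\xi)].$$
The mapping $\FF$ is the pseudogradient. The next assumption holds throughout.

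\begin{assum}[Cost functions]\label{ass_cost}
For every $\xi$, each $f_i$ is convex and continuously differentiable in $x_i$, $|F_i|\le1$, and $F(\cdot,\xi)$ is $1$-Lipschitz continuous on $\Omega$.
\end{assum}

\begin{defn}
A point $x\in\Omega$ is an $\varepsilon$-equilibrium if $\JJ_i(x)\le\JJ_i(t,x_{-i})+\varepsilon$ for all $i$ and all $t\in[-1,1]$.
\end{defn}

Exact equilibria $x^*$ are characterized by $\ip{\FF(x^*)}{x-x^*}\ge0$ for all $x\in\Omega$. We study two classes of games.

\begin{assum}[Restricted cocoercivity]\label{ass_co}
There is an equilibrium $x^*$ such that, for all $x\in\Omega$,
$$\ip{\FF(x)-\FF(x^*)}{x-x^*}\ge\beta\|\FF(x)-\FF(x^*)\|^2 .$$
\end{assum}

\begin{assum}[Restricted strong monotonicity]\label{ass_sm}
There is an equilibrium $x^*$ such that, for all $x\in\Omega$,
$$\ip{\FF(x)-\FF(x^*)}{x-x^*}\ge\eta\|x-x^*\|^2 .$$
\end{assum}

Either assumption implies the Minty condition
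\begin{equation}\label{eq_minty}
\ip{\FF(x)}{x-x^*}\ge0\qquad\text{for all }x\in\Omega .
\end{equation}
The parameters $\varepsilon,\beta,\eta\in(0,1]$ are fixed and $N$ is sufficiently large. Implied constants may depend on these parameters, but not on $N$, on the budgets $M$ and $Q$ defined next, or on the coalition size $k$ used later.

\subsection{Approximation scheme}

Each agent draws its own samples $\xi_i^{(1)},\dots,\xi_i^{(M)}$.

\begin{assum}[Local sampling]\label{ass_ind}
The $NM$ samples are independent, and $\xi_i^{(t)}$ has the law of $\xi_i$.
\end{assum}

This assumption also holds throughout. A batch of size $m$ consists of $m$ samples per agent, and $\FSA$ denotes the average of $F(\cdot,\xi)$ over a batch.

\begin{defn}
An $(M,Q)$-method is a randomized procedure that makes at most $Q$ adaptive evaluations and returns a point of $\Omega$. In an evaluation it chooses $i\le N$, $t\le M$ and $x\in\Omega$, and it receives $f_i(x,\xi_i^{(t)})$ and $F_i(x,\xi_i^{(t)})$. If $Q=\infty$, it receives all the sampled functions. The method solves a class of games if, on every game in the class, it returns an $\varepsilon$-equilibrium with probability at least $2/3$.
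\end{defn}

Let $M_{\rm co}(N,Q)$ be the least $M$ for which some $(M,Q)$-method solves the games satisfying Assumption~\ref{ass_co}. Define $M_{\rm sm}(N,Q)$ in the same way for Assumption~\ref{ass_sm}. A method may reuse samples and pool everything the agents observe. Our lower bounds therefore apply also under partial-decision information, on any communication graph.

\section{Restricted cocoercive games}\label{sec_co}

We can now state the main result.

\begin{theorem}\label{theo_co}
There is a universal constant $\varepsilon_0>0$ such that, for $\varepsilon\in(0,\varepsilon_0]$ and $\beta\in(0,1]$,
$$M_{\rm co}(N,Q)\asymp
\begin{cases}
\Big(\dfrac{N\log N}{\log Q}\Big)^2+(N\log N)^{2/3}&\text{if }N^{10}\le Q\le2^N,\\[2ex]
\sqrt N\log N&\text{if }N^{3N}\le Q\le\infty .
\end{cases}$$
The upper bounds hold for all games satisfying \eqref{eq_minty}. The lower bounds hold already for games with a unique equilibrium.
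\end{theorem}
\begin{proof}
See Section~\ref{sec_upper} for the upper bounds and Section~\ref{sec_lower} for the lower bounds.
\end{proof}

\subsection{Polynomial budgets}

For polynomial $Q$, the optimal order is attained by the iteration analyzed in \cite[Lemma 1]{FG}, run here with a constant batch size and without preconditioning. We allow shared constraints, given by a closed convex set $\mc X\subseteq\Omega$. In that case $x^*$ is a variational equilibrium, that is, $x^*\in\mc X$ and $\ip{\FF(x^*)}{x-x^*}\ge0$ on $\mc X$, and only deviations that remain in $\mc X$ are counted.

\begin{alg}[Stochastic forward-backward]\label{algo_fb}
Take $x^1\in\mc X$ and $T=\lceil1200N/(\beta\varepsilon)^2\rceil$. For $t=1,\dots,T$, draw a fresh batch of size $T$ and set
$$x^{t+1}=\op{proj}_{\mc X}[x^t-\beta\FSA(x^t)].$$
Return one of $x^2,\dots,x^{T+1}$ uniformly at random.
\end{alg}

\begin{corollary}\label{cor_fb}
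Under Assumption~\ref{ass_co}, Algorithm~\ref{algo_fb} returns an $\varepsilon$-equilibrium with probability at least $2/3$, using $O(N^2)$ samples per agent. For $\varepsilon\le\varepsilon_0$, every method for this class with polynomially many evaluations needs $\Omega(N^2)$ samples per agent, even if $\mc X=\Omega$.
\end{corollary}
\begin{proof}
The second claim follows from Theorem~\ref{theo_co}. The first is proved in Section~\ref{sec_fb}.
\end{proof}

\subsection{Larger budgets}

To save samples, we look for a point that becomes an approximate equilibrium once a few agents change their decisions. For an integer $1\le k<N$, define the \emph{coalition gap}
$$G_k(c)=\max\{\ip{\FF(y)}{c-y}:\ y\in\Omega,\ \|y-c\|_0\le k\}.$$
It is the usual dual gap function, restricted to deviations of at most $k$ agents.

Let $\mc D$ be the grid of points of $\Omega$ with coordinates in $N^{-2}\mathbb Z$, and let $[x]$ be a nearest grid point to $x$. For $c\in\mc D$, let $\mc D_k(c)=\{y\in\mc D:\|y-c\|_0\le k\}$. Set
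\begin{equation}\label{eq_par}
\theta=\varepsilon/8,\qquad\rho=\theta^3/16,\qquad\Delta=\rho k/100 .
\end{equation}
The batch sizes $m_1=O(N\log N/k)$ and $m_2=O(k\log N)$ below are chosen in Section~\ref{sec_upper}.

\begin{alg}[Coalition forward-backward]\label{algo_co}\leavevmode
\begin{enumerate}
\item Store a batch of size $m_1$. With this batch, define
$$\hat G_k(c)=\max_{y\in\mc D_k(c)}\ip{\FSA(y)}{c-y}.$$
\item Let $x^1=0$ and $T=\lceil N^2/\Delta^2\rceil$. For $t=1,\dots,T$, find a point $y^t$ that attains $\hat G_k([x^t])$, draw one fresh sample per agent, and set
$$x^{t+1}=\op{proj}_\Omega[x^t-T^{-1/2}F(y^t,\xi^t)].$$
Let $c$ minimize $\hat G_k$ among $[x^1],\dots,[x^T]$.
\item Draw a fresh batch of size $m_2$. With this batch, return a point $y\in\mc D_k(c)$ that minimizes $\max_i\{y_i\FSA_i(y)+|\FSA_i(y)|\}$.
\end{enumerate}
\end{alg}

As in hyperplane projection methods \cite{SS}, Step 2 evaluates the pseudogradient at a point where it separates the iterate from $x^*$. When $Q\ge N^{3N}$, we replace Step 2 by the minimization of $\hat G_k$ over all of $\mc D$.

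\begin{remark}
Algorithm~\ref{algo_co} can be run on any connected communication graph, without exchanging samples. The agents relay the current point and compute sums and maxima of local quantities along a spanning tree. We do not count these messages.
\end{remark}

\section{Restricted strongly monotone games}\label{sec_sm}

Under Assumption~\ref{ass_sm}, only the last step needs a search.

\begin{alg}[Averaged forward-backward with coalition repair]\label{algo_sm}
Let $x^1=0$ and $T=\lceil2N/(\eta^3\Delta)\rceil$. For $t=1,\dots,T$, draw one fresh sample per agent and set
$$x^{t+1}=\op{proj}_\Omega\Big[x^t-\frac{2}{\eta(t+1)}F(x^t,\xi^t)\Big].$$
Let $\bar x=\frac{2}{T(T+1)}\sum_{t=1}^Ttx^t$ and apply Step 3 of Algorithm~\ref{algo_co} to $c=[\bar x]$.
\end{alg}

\begin{theorem}\label{theo_sm}
There is a universal constant $\eta_0>0$ such that, for $\varepsilon\in(0,\varepsilon_0]$, $\eta\in(0,\eta_0]$ and $N^{10}\le Q\le\infty$,
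$$M_{\rm sm}(N,Q)\asymp\frac{N\log N}{\log Q}+(N\log N)^{1/2}.$$
\end{theorem}
\begin{proof}
See Section~\ref{sec_upper} for the upper bound and Section~\ref{sec_lower} for the lower bound.
\end{proof}

\section{Upper bounds: A fundamental lemma}\label{sec_lemma}

Define
$$\op{reg}(x)=\max_i\max_{|t|\le1}\FF_i(x)(x_i-t)=\max_i\{x_i\FF_i(x)+|\FF_i(x)|\}.$$
By convexity, $x$ is a $\op{reg}(x)$-equilibrium. By Assumption~\ref{ass_cost}, $\op{reg}$ is $3$-Lipschitz continuous. The next lemma shows that, if the coalition gap is small, then moving $k$ agents is enough to satisfy all $N$. It uses no monotonicity.

\begin{lemma}\label{lemma_repair}
If $c\in\Omega$ and $G_k(c)<\rho k$, then there is $y\in\Omega$ with $\|y-c\|_0\le k$ and $\op{reg}(y)\le3\theta$.
\end{lemma}
\begin{proof}
For $y\in\Omega$, let $p(y)=\op{proj}_\Omega[y-\FF(y)]$ and $v(y)=p(y)-c$. Let $\lambda(y)$ be the maximum of $\theta$ and the $(k+1)$-th largest of the numbers $|v_i(y)|$. The mapping with components
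$$y\mapsto c_i+\op{sign}(v_i(y))\,(|v_i(y)|-\lambda(y))_+$$
is continuous, and its $i$-th component lies between $c_i$ and $p_i(y)$. By Brouwer's theorem it has a fixed point $y\in\Omega$. Write $p,v,\lambda$ for the values at this point. Then $\|y-c\|_0\le k$ and
$$p_i-y_i=\op{proj}_{[-\lambda,\lambda]}v_i\qquad\text{for all }i.$$

Suppose that $\lambda>\theta$. Let $S$ index the $k$ largest $|v_i|$. This set contains the support of $y-c$, and $p_i-y_i=\lambda\op{sign}(v_i)$ on $S$. Since $p_i-y_i$ lies between $0$ and $-\FF_i(y)$, we have $-\op{sign}(v_i)\FF_i(y)\ge\theta$ on $S$.

Put $s=\theta^2/8$. Define $y'_i=y_i+s\op{sign}(v_i)$ on $S$ and $y'_i=y_i$ elsewhere. Then $y'\in\Omega$, because $s\le\lambda$. The vector $d=y'-c$ is supported on $S$ and has the signs of $v$ there. Moreover, $\|d\|_1\ge sk$ and $\|d\|^2\le2\|d\|_1$. By Lipschitz continuity,
$$\ip{\FF(y')}{c-y'}\ge\theta\|d\|_1-s\sqrt k\,\|d\|\ge(\theta-\sqrt{2s})\|d\|_1\ge\tfrac12\theta sk=\rho k .$$
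This contradicts the hypothesis.

Hence $\lambda=\theta$ and $\|p-y\|_\infty\le\theta$. For $|t|\le1$, the projection inequality gives $\FF_i(y)(p_i-t)\le(y_i-p_i)(p_i-t)\le2\theta$. Adding $\FF_i(y)(y_i-p_i)\le\theta$ proves the claim.
\end{proof}

\section{Upper bounds: Analysis of the algorithms}\label{sec_upper}

For large $N$ we have $|\mc D_k(c)|\le N^{4k}$ and $3/N\le\min\{\theta,\Delta\}$. Also, $\|x-[x]\|_1\le1/N$ and $\|x-[x]\|\le N^{-3/2}$.

\subsection{The two batches}

\begin{lemma}\label{lemma_batch}
One can choose $m_1=O(N\log N/k)$ and $m_2=O(k\log N)$ so that the following hold.
\begin{enumerate}
\item[(a)] With probability at least $0.99$, the batch of Step 1 satisfies
\begin{equation}\label{eq_unif}
|\ip{\FSA(y)-\FF(y)}{c-y}|\le\Delta\qquad\text{for all }c\in\mc D,\ y\in\mc D_k(c).
\end{equation}
In this case $|\hat G_k-G_k|\le2\Delta$ on $\mc D$.
\item[(b)] If $c\in\mc D$ and $G_k(c)<\rho k$, then Step 3 returns an $\varepsilon$-equilibrium with probability at least $0.99$.
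\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix $c$ and $y$. By Assumption~\ref{ass_ind}, $m_1\ip{\FSA(y)}{c-y}$ is a sum of at most $km_1$ independent variables in $[-2,2]$. So \eqref{eq_unif} fails for this pair with probability at most $2\exp(-m_1\Delta^2/(8k))$. There are at most $N^{5N}$ pairs and $\Delta^2/k\asymp k$, so a union bound gives the first claim. Rounding a competitor $y$ in the definition of $G_k(c)$ gives a point of $\mc D_k(c)$ and changes $\ip{\FF(y)}{c-y}$ by at most $3/N$. This gives the second claim.

(b) By Lemma~\ref{lemma_repair} and rounding, $\op{reg}\le4\theta$ at some point of $\mc D_k(c)$. By Hoeffding's inequality, $\|\FSA-\FF\|_\infty\le\theta$ on all of $\mc D_k(c)$, except with probability $2N^{4k+1}\exp(-m_2\theta^2/2)$. On this event the objective of Step 3 is within $2\theta$ of $\op{reg}$. Its minimizer then has $\op{reg}\le8\theta=\varepsilon$.
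\end{proof}

\subsection{Analysis of Algorithm \ref{algo_co}}

\begin{proof}[Proof of the upper bounds in Theorem \ref{theo_co}]
Condition on a stored batch that satisfies \eqref{eq_unif}. Since the projection is nonexpansive and $\|F\|^2\le N$,
$$\EE\|x^{t+1}-x^*\|^2\le\EE\|x^t-x^*\|^2-2T^{-1/2}\,\EE\ip{\FF(y^t)}{x^t-x^*}+N/T .$$
Summing and using $\|x^1-x^*\|^2\le N$, we obtain
$$\frac1T\sum_{t=1}^T\EE\ip{\FF(y^t)}{x^t-x^*}\le\frac N{\sqrt T}\le\Delta .$$
By \eqref{eq_unif}, rounding and \eqref{eq_minty},
$$0\le\hat G_k([x^t])\le\ip{\FF(y^t)}{x^t-y^t}+2\Delta\le\ip{\FF(y^t)}{x^t-x^*}+2\Delta .$$
Thus $\EE\hat G_k(c)\le3\Delta$. By Markov's inequality, $G_k(c)\le32\Delta<\rho k$ with probability at least $0.9$. By Lemma~\ref{lemma_batch}, the algorithm succeeds with probability at least $0.88$.

It makes at most $N(Tm_1+m_2)N^{4k}+NT\le N^{10k}$ evaluations. Choose
$$k=\Big\lfloor\min\Big\{\frac{\log Q}{10\log N},\ \Big(\frac{N^2}{\log N}\Big)^{1/3}\Big\}\Big\rfloor\ge1 .$$
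The number of samples per agent is $T+m_1+m_2=O(N^2/k^2)$, which is the first bound.

If $Q\ge N^{3N}$, take $k=\lceil\sqrt N\rceil$ and let $c$ minimize $\hat G_k$ over $\mc D$. By \eqref{eq_minty}, $G_k([x^*])\le1/N\le\Delta$. Hence $G_k(c)\le5\Delta<\rho k$ whenever \eqref{eq_unif} holds. The method makes at most $N(m_1+m_2)|\mc D|\le N^{3N}$ evaluations and uses $m_1+m_2=O(\sqrt N\log N)$ samples per agent.
\end{proof}

\subsection{Analysis of Algorithm \ref{algo_sm}}

\begin{proof}[Proof of the upper bound in Theorem \ref{theo_sm}]
We use the weighted averaging argument of \cite{LSB}. The function $\phi(x)=\ip{\FF(x^*)}{x-x^*}+\frac\eta2\|x-x^*\|^2$ is convex and nonnegative on $\Omega$, and
$$\ip{\FF(x)}{x-x^*}\ge\phi(x)+\tfrac\eta2\|x-x^*\|^2 .$$
With $D_t=\EE\|x^t-x^*\|^2$, nonexpansiveness gives
$$\EE\phi(x^t)\le\frac{\eta(t-1)}4D_t-\frac{\eta(t+1)}4D_{t+1}+\frac N{\eta(t+1)} .$$
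Multiplying by $t$ and summing, we get $\EE\phi(\bar x)\le2N/(\eta T)\le\eta^2\Delta$. For every $y\in\Omega$,
$$\ip{\FF(y)}{\bar x-y}\le\ip{\FF(x^*)}{\bar x-x^*}+\|y-x^*\|\,\|\bar x-x^*\|-\eta\|y-x^*\|^2\le\phi(\bar x)/\eta^2 .$$
Therefore $G_k([\bar x])\le11\Delta<\rho k$ with probability at least $0.9$, and Lemma~\ref{lemma_batch}(b) applies. Again there are at most $N^{10k}$ evaluations. With
$$k=\big\lfloor\min\{\log Q/(10\log N),\ (N/\log N)^{1/2}\}\big\rfloor,$$
the number of samples per agent is $T+m_2=O(N/k)$, as claimed.
\end{proof}

\subsection{Analysis of Algorithm \ref{algo_fb}}\label{sec_fb}

\begin{proof}[Proof of the first claim of Corollary \ref{cor_fb}]
The argument is a quantitative form of that in \cite[Lemma 1]{FG}. Let $e^t=\FSA(x^t)-\FF(x^t)$ and $g^t=\FF(x^t)-\FF(x^*)$. Firm nonexpansiveness of the projection and Young's inequality give
$$\|x^{t+1}-x^*\|^2\le\|x^t-x^*\|^2-2\beta\ip{g^t+e^t}{x^t-x^*}-\tfrac12\|x^{t+1}-x^t\|^2+2\beta^2\|g^t+e^t\|^2 .$$
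The error $e^t$ has conditional mean zero and $\EE\|e^t\|^2\le N/T$. By Assumption~\ref{ass_co}, the terms in $g^t$ have a nonpositive sum in expectation. Hence $\frac1T\sum_t\EE\|x^{t+1}-x^t\|^2\le12N/T$.

Let $v^t=(x^t-x^{t+1})/\beta+\FF(x^{t+1})-\FF(x^t)-e^t$. Then $v^t-\FF(x^{t+1})$ is normal to $\mc X$ at $x^{t+1}$, so no feasible unilateral deviation from $x^{t+1}$ gains more than $2\|v^t\|$. Finally, $\frac1T\sum_t\EE\|v^t\|^2\le98N/(\beta^2T)\le\varepsilon^2/12$, and Markov's inequality completes the proof.
\end{proof}

\section{Lower bounds: A hidden path}\label{sec_path}

Our hard games have two secrets: the end of a long path, and a vector $z^*$. Every approximate equilibrium will reveal at least one of them. This section constructs the first.

\subsection{Hiding the endpoint}

Fix an integer $W\ge2$ and let $L=W^4$. Consider vertices $(t,j)$, with \emph{layer} $t\in\{0,\dots,L\}$ and \emph{lane} $j\in\{1,\dots,W\}$. For each $t\ge1$, draw a uniformly random pair $E_t$ of distinct lanes and toss a fair coin, all independently. The graph $\mc H$ joins $(t-1,j)$ to $(t,j')$ if $j=j'$ or $\{j,j'\}=E_t$. It is bipartite and has degree at most $4$.

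The coins partition the vertices into $W$ \emph{strands}. One strand starts at each vertex of layer $0$. From layer $t-1$ to layer $t$ the strands keep their lanes, except that the two in the lanes $E_t$ swap if the $t$-th coin shows heads. Let $P=(v_0,\dots,v_L)$ be the strand that starts at $v_0=(0,1)$.

A \emph{signing} $\omega$ gives the sign $+1$ to $P$ and independent fair signs to the other strands. Each vertex inherits the sign of its strand. Thus, given the strands, $\EE\,\omega(v)=\mathbf 1\{v\in P\}$.

\begin{lemma}\label{lemma_path}
Consider an observer who knows $\mc H$ and tries to guess $v_L$.
\begin{enumerate}
\item[(a)] If it sees the signs of all vertices in $m$ independent signings, it succeeds with probability at most $\sqrt{2^{m+1}/W}$.
\item[(b)] If instead it asks $J$ adaptive questions of the form ``is $v\in P$?'', it succeeds with probability at most $(J+1)\sqrt{2/W}$.
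\end{enumerate}
\end{lemma}
\begin{proof}
(a) Each vertex carries a word of $m$ signs. Let $U_t$ be the set of lanes whose word in layer $t$ consists of plus signs only. Its size $\nu$ does not depend on $t$, and $\nu-1$ is binomial with parameters $W-1$ and $2^{-m}$. Hence $\EE[1/\nu]\le2^m/W$.

Let $\mc F_t$ be generated by the pairs and the words up to layer $t$. Let $\pi_t$ be the conditional law of the lane of $v_t$ given $\mc F_t$; it is supported on $U_t$. The pair $E_t$ and the $t$-th coin are independent of $\mc F_{t-1}$ and $v_{t-1}$. If the two words in the lanes $E_t$ differ, the coin is revealed and $\pi_t$ is a permutation of $\pi_{t-1}$. If they agree, the coin remains fair, and the two entries of $\pi_{t-1}$ are replaced by their average. So the posterior evolves by randomized gossip, and we compute as in \cite{boyd}:
$$\EE[\|\pi_t\|^2\mid\mc F_{t-1}]=\|\pi_{t-1}\|^2-\binom W2^{-1}\sum_{\{j,j'\}\subseteq U_{t-1}}\frac{(\pi_{t-1}(j)-\pi_{t-1}(j'))^2}2 .$$
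The sum equals $(\nu\|\pi_{t-1}\|^2-1)/2$. The nonnegative quantity $\|\pi_t\|^2-1/\nu$ therefore contracts in expectation by a factor at most $1-W^{-2}$. Consequently,
\begin{equation}\label{eq_mix}
\EE\|\pi_t\|^2\le2^m/W+e^{-W}\le2^{m+1}/W\qquad\text{for }t\ge W^3 .
\end{equation}
The success probability is at most $\EE\|\pi_L\|_\infty\le(\EE\|\pi_L\|^2)^{1/2}$.

(b) Hiding a solution at the end of a random walk goes back to Aldous \cite{aldous}. We may assume $J+1<W$, and we count the final guess as question $J+1$. Consider a modified run in which question $l$ is answered truthfully if its layer is at most $lW^3$, and negatively otherwise. Call question $l$ a \emph{hit} if its layer exceeds $lW^3$ and its vertex is on $P$.

In the modified run, question $l$ depends on $P$ only through the layers up to $(l-1)W^3$. Condition on $\mc H$ and on this part of $P$. The law of the later lanes then evolves as in (a) with $m=0$, starting from a point mass, and its norm never increases. By \eqref{eq_mix}, question $l$ is a hit with probability at most $\sqrt{2/W}$. If there is no hit, the modified run equals the true run and the guess is wrong.
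\end{proof}

\subsection{A mapping that moves along the path}

Let $e_0,\dots,e_L$ be the standard basis of $\RR^{L+1}$. Let $e(t)$ interpolate these vectors linearly for $t\in[0,L]$, with $e(t)=e_0$ for $t<0$ and $e(t)=e_L$ for $t>L$. Let
$$\mc K=\{s\,e(t):s\ge0,\ t\in[0,L]\}.$$
This is the set of nonnegative vectors supported on at most two consecutive indices. Working on the cone over a path is an idea of Lin and Sternfeld \cite{LS}. The mapping below moves forward near the path and backward away from it, as in \cite{HPV}. Define $\Phi:\mc K\to\mc K$ by $\Phi(s\,e(t))=\sigma\,e(\vartheta)$, where
$$\sigma=1-\min\{t,1\}\,(1-|5s-2|)_+,\qquad
\vartheta=\begin{cases}0&\text{if }s\le2/5,\\ t+\op{proj}_{[-1,1]}(10s-7)&\text{if }s>2/5.\end{cases}$$

\begin{lemma}\label{lemma_phi}
On the cone spanned by any two consecutive basis vectors, $\Phi$ is Lipschitz continuous with a universal constant. If $p\in\mc K$ and $\|p-\Phi(p)\|_1\le1/40$, then $p_L>0$.
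\end{lemma}
\begin{proof}
We have $\Phi=e_0$ for $s\le1/5$, while for $s\ge1/5$ the coordinates $s$ and $t$ are Lipschitz functions of $p$. Each of the two formulas for $\Phi$ is Lipschitz in $(s,t)$. They agree at $s=2/5$, because there $\sigma=0$ if $t\ge1$, and $e(t-1)=e_0$ if $t\le1$. This proves the first claim.

Write $p=s\,e(t)$ and $\Phi(p)=\sigma\,e(t')$ with $t'\in[0,L]$. Then $|s-\sigma|\le1/40$. Since $\sigma=1$ unless $s\in(1/5,3/5)$, either $s\in(1/5,3/5)$ or $s>4/5$. In both cases
$$\min\{|t-t'|,1\}\le\|e(t)-e(t')\|_1\le\frac{1/40+|s-\sigma|}s\le\frac14 .$$
In the first case, $\min\{t,1\}\ge1-\sigma\ge3/8$ and $t'\le(t-1)_+$. Thus $t-t'\ge3/8$, a contradiction. In the second case, $t'=\min\{t+1,L\}$. Hence $t\ge L-1/4$ and $p_L>0$.
\end{proof}

\subsection{Sparse encoding}

Let $k\le N^{0.7}$ be a positive integer, and set
$$\delta=1/640,\qquad q=\lceil N^{1/5}\rceil,\qquad W=\lfloor q^{\delta k/24}\rfloor .$$
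Then $\log W\asymp k\log N$, and there are at most $W^6\le q^{\delta k/4}$ vertices. Split $kq$ coordinates into $k$ blocks of size $q$. Give each vertex $v$ a codeword $w_v\in\{0,1\}^{kq}$, with exactly one $1$ in each block, so that
$$\ip{w_v}{w_{v'}}\le\delta k\qquad\text{for }v\ne v'.$$
Such codewords exist. Indeed, two random codewords violate this inequality with probability at most $2^kq^{-\delta k}\le q^{-\delta k/2}$, and there are fewer than $q^{\delta k/2}$ pairs. We fix them before drawing $\mc H$ and the coins.

For $y\in[-1,1]^{kq}$, let $a_v(y)=\ip{w_v}y/k$ and
$$r_v(y)=\Big(a_v(y)-\max_{v'}\,(a_{v'}(y))_+\Big)_+,$$
where $v'$ ranges over the vertices that are neither equal nor adjacent to $v$. The vertices with $r_v(y)>0$ are pairwise adjacent. They therefore form a \emph{clique}, which in $\mc H$ means the empty set, a vertex or an edge.

Let $\ell(v)$ be the layer of $v$. For a set $C$ of vertices, put $p^C(y)=\sum_{v\in C}r_v(y)e_{\ell(v)}\in\mc K$. Define
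$$\Psi(y)=\sum_{t=0}^L\Phi_t(p^P(y))\,w_{v_t}\in[0,1]^{kq}.$$

\begin{lemma}\label{lemma_decode}
If $\|y-\Psi(y)\|_\infty\le\delta$, then $v_L$ is the unique vertex $v$ of layer $L$ with $r_v(y)>0$.
\end{lemma}
\begin{proof}
Let $p=p^P(y)$. Put $\bar a_{v_t}=\Phi_t(p)$ and $\bar a_v=0$ for $v\notin P$. The hypothesis and the overlap bound give $|a_v(y)-\bar a_v|\le2\delta$ for all $v$. The rule that turns $(a_v)$ into $(r_v)$ is $2$-Lipschitz in the maximum norm. It leaves $\bar a$ unchanged, because $\bar a$ is nonnegative and supported on a clique. Hence $\|p-\Phi(p)\|_\infty\le4\delta$. Both vectors have at most two nonzero entries, so $\|p-\Phi(p)\|_1\le16\delta=1/40$. By Lemma~\ref{lemma_phi}, $r_{v_L}(y)>0$. Uniqueness holds because vertices of one layer are not adjacent.
\end{proof}

We next show that each value of $\Psi$ depends on a bounded number of facts about $P$. A \emph{term} is a pair $(C,v)$, where $C$ is a clique and $v$ is $v_0$, a vertex of $C$, or a neighbor of a vertex of $C$. Its coefficient is
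$$\varphi_{C,v}(y)=\sum_{C'\subseteq C}(-1)^{|C\setminus C'|}\,\Phi_{\ell(v)}(p^{C'}(y)).$$
The coefficients depend on $\mc H$ but not on the coins. By Lemma~\ref{lemma_phi}, there is a universal constant $\Lambda\ge1$ with
\begin{equation}\label{eq_lip}
|\varphi_{C,v}|\le2,\qquad|\varphi_{C,v}(y)-\varphi_{C,v}(y')|\le\Lambda\max_{v'}|a_{v'}(y)-a_{v'}(y')| .
\end{equation}

\begin{lemma}\label{lemma_terms}
We have
\begin{equation}\label{eq_terms}
\Psi(y)=\sum_{(C,v)}\mathbf 1\{C\cup\{v\}\subseteq P\}\,\varphi_{C,v}(y)\,w_v .
\end{equation}
The terms can be split into classes $\mc J_1,\dots,\mc J_{100}$, depending only on $\mc H$, such that at each $y$ at most one coefficient per class is nonzero.
\end{lemma}
\begin{proof}
If $r_{v'}(y)=0$ for some $v'\in C$, the summands of $\varphi_{C,v}(y)$ cancel in pairs. So only subsets $C$ of the clique $C^*=\{v\in P:r_v(y)>0\}$ contribute to \eqref{eq_terms}. For such a $C$, consider the vector
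$$\sum_{C'\subseteq C}(-1)^{|C\setminus C'|}\Phi(p^{C'}(y)).$$
It is supported on layer $0$ and on the layers within distance one of those of $C$. For each of these layers $t$, the pair $(C,v_t)$ is a term. By inclusion--exclusion, the sum of these vectors over $C\subseteq C^*$ is $\Phi(p^{C^*}(y))=\Phi(p^P(y))$. This proves \eqref{eq_terms}.

Two terms with cliques $C$ and $\tilde C$ can both be nonzero only if $C\cup\tilde C$ is a clique. For nonempty $C$ there are at most $9$ such nonempty $\tilde C$, each with at most $9$ terms. Greedy coloring thus splits the terms with nonempty cliques into at most $81$ classes. The remaining term $(\varnothing,v_0)$ gets its own class. Unused classes are left empty.
\end{proof}

\section{Lower bounds: The hard games}\label{sec_lower}

\subsection{Construction}

Let $k_0=\lceil200\Lambda\rceil\le k\le N^{0.7}$ and $\tau=\delta/201$. The collective decision is $x=(y,u,z)$, with three groups of agents.
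\begin{itemize}
\item The $kq$ \emph{position agents} choose $y$.
\item The $d=100(2k-1)$ \emph{relay agents} choose $u$. They are the nodes of $100$ binary trees with $k$ leaves each, one tree per class. We write $u_{a,b}$ for the decision of leaf $b$ of tree $a$.
\item The remaining $n\ge N/2$ \emph{background agents} choose $z$.
\end{itemize}

Take parameters $B\in(0,1]$ and $R\ge\sqrt{2d}$, and let $\gamma=2d/R^2\le1$. Let $\mc Z$ be a maximal $2R$-separated subset of $[-B,B]^n$. The balls of radius $2R$ around its points cover this cube, and each has volume at most $(2R\sqrt{2\pi e/n})^n$. Hence
\begin{equation}\label{eq_pack}
|\mc Z|\ge\big(B\sqrt n/(5R)\big)^n .
\end{equation}
Draw $z^*$ uniformly from $\mc Z$, independently of $\mc H$ and the coins. These draws select the game. We now describe its uncertainty, which is independent across agents.

Each background agent $i$ samples a sign $s_i$ with mean $\gamma z_i^*$.

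Each root of a tree has numbers $\omega_S$, indexed by the sets $S$ of one, two or three vertices, with $\EE\,\omega_S=\mathbf 1\{S\subseteq P\}$. We use two versions.
\begin{itemize}
\item \emph{Exact path:} $\omega_S=\mathbf 1\{S\subseteq P\}$.
\item \emph{Noisy path:} the root samples three independent signings. List $S$ in a fixed order and evaluate the $l$-th signing at the $l$-th element. Then $\omega_S$ is the product of these signs.
\end{itemize}

Independently of this, each relay agent $i$ has a \emph{gate}
$$\chi_i(z)=1-\sum_{\zeta\in\mc Z}b_{i,\zeta}\,(1-\|z-\zeta\|/R)_+,\qquad b_{i,z^*}=1 .$$
Again we use two versions.
\begin{itemize}
\item \emph{Exact gate:} $b_{i,\zeta}=0$ for $\zeta\ne z^*$.
\item \emph{Noisy gate:} the $b_{i,\zeta}$ with $\zeta\ne z^*$ are independent fair signs.
\end{itemize}
At most one summand is nonzero at each $z$. In both versions, $\EE\chi_i(z)=\chi(z):=\min\{1,\|z-z^*\|/R\}$.

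For relay agent $i$, let
$$g_i(y,u)=\begin{cases}
\sum_{(C,v)\in\mc J_a}\omega_{C\cup\{v\}}\min\{1,|\varphi_{C,v}(y)|/\tau\}&\text{if $i$ is the root of tree }a,\\
\op{proj}_{[0,1]}(3u_{i'}-1)&\text{if $i$ has parent }i'.
\end{cases}$$
For position agent $j$ in block $b$, let
$$h_j(y,u)=\sum_{a=1}^{100}u_{a,b}\sum_{(C,v)\in\mc J_a}\varphi_{C,v}(y)\,[w_v]_j .$$
Thus each root looks up one fact about $P$, and its tree passes this fact to the position agents. The sampled pseudogradient is
\begin{equation}\label{eq_game}
F(x,\xi)=\kappa\op{col}\Big(\tfrac1{400}\big(y-h(y,u)\big),\ \big(u_i-\chi_i(z)g_i(y,u)\big)_i,\ \gamma z-s\Big),
\end{equation}
and the costs are $f_i(x,\xi_i)=\int_0^{x_i}F_i((t,x_{-i}),\xi_i)\,dt$. For relay and background agents, $f_i$ is determined by $F_i$ at the same point. The costs of the position agents depend only on $\mc H$.

\begin{lemma}\label{lemma_class}
There is a universal constant $\kappa>0$ for which every version of \eqref{eq_game} satisfies Assumption~\ref{ass_cost}, and Assumption~\ref{ass_co} with $\beta=1$. Its unique equilibrium is $x^*=(0,0,z^*)$. If $\gamma=1$, it also satisfies Assumption~\ref{ass_sm} with $\eta=\eta_0:=\kappa/800$.
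\end{lemma}
\begin{proof}
By Lemma~\ref{lemma_terms} and \eqref{eq_lip}, we have $|g_i|\le1$ and $|h_j|\le200$. Each codeword has one nonzero entry per block, so the linear mapping $u\mapsto h(y,u)$ has norm at most $20$. Also, $0\le\chi_i\le2$.

When two points $y,y'$ are compared, at most two terms per class matter. Moreover, $|a_v(y)-a_v(y')|\le\|y-y'\|/\sqrt k$ and $\|w_v\|=\sqrt k$. Hence $h$ is $200\Lambda$-Lipschitz in $y$, and $g$ is $20\Lambda/\tau$-Lipschitz in $y$. Each node has at most two children, so $g$ is $3\sqrt2$-Lipschitz in $u$. Each $\chi_i$ is $2/R$-Lipschitz, so the vector $(\chi_ig_i)_i$ is Lipschitz in $z$ with constant $2\sqrt d/R\le\sqrt2$. A small universal $\kappa\le1/12$ therefore gives both bounds in Assumption~\ref{ass_cost}.

Changing only $y_j$ by $t$ changes each $a_v$ by at most $|t|/k$. It thus changes $h_j$ by at most $200\Lambda|t|/k\le|t|$. So $y_j-h_j$ is nondecreasing and $2$-Lipschitz in $y_j$, and the costs of the position agents are convex in their own decisions. The other costs are convex quadratics in the own decision.

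Clearly $\FF(x^*)=0$. Put $Z=\|z-z^*\|$. The mean of $(\chi_ig_i)_i$ has squared norm at most $d\chi(z)^2\le\gamma Z^2/2$. By Young's inequality,
\begin{align*}
\kappa^{-1}\ip{\FF(x)}{x-x^*}&\ge\big(\tfrac1{800}\|y\|^2-\tfrac12\|u\|^2\big)+\big(\tfrac34\|u\|^2-\tfrac\gamma2Z^2\big)+\gamma Z^2\\
&=\tfrac1{800}\|y\|^2+\tfrac14\|u\|^2+\tfrac\gamma2Z^2,\\
\kappa^{-2}\|\FF(x)\|^2&\le\tfrac1{80000}\|y\|^2+3\|u\|^2+2\gamma Z^2 .
\end{align*}
Hence $\|\FF(x)\|^2\le12\kappa\ip{\FF(x)}{x-x^*}$, which gives Assumption~\ref{ass_co}. The first estimate gives uniqueness and the last claim.
\end{proof}

\subsection{Every approximate equilibrium reveals a secret}

Set $\varepsilon_0=\kappa\tau^2/1600$.

\begin{lemma}\label{lemma_secret}
If $(y,u,z)$ is an $\varepsilon_0$-equilibrium, then $\|z-z^*\|<R$, or $v_L$ is the unique vertex $v$ of layer $L$ with $r_v(y)>0$.
\end{lemma}
\begin{proof}
Suppose that $\|z-z^*\|\ge R$, so that $\chi(z)=1$. Each position or relay agent has $\FF_i=\kappa_i(x_i-\mu_i(x))$, where $\kappa_i\ge\kappa/400$ and $\mu_i$ is $h_i$ or $\EE g_i$. This function is $2\kappa_i$-Lipschitz in $x_i$. Let $D=x_i-\op{proj}_{[-1,1]}\mu_i(x)$. The deviation to $x_i-D/2$ gains at least $\kappa_iD^2/4$. Hence $|D|\le\tau$.

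Consider a term $(C,v)\in\mc J_a$ with $|\varphi_{C,v}(y)|\ge\tau$, and let $\iota=\mathbf 1\{C\cup\{v\}\subseteq P\}$. The root of tree $a$ has $\mu_i=\iota$, so its decision is within $\tau$ of $\iota$. Since $\tau\le1/3$, its children have $\mu_i=\iota$ exactly. By induction, $|u_{a,b}-\iota|\le\tau$ at every leaf. Therefore
$$|u_{a,b}-\iota|\,|\varphi_{C,v}(y)|\le2\tau .$$
This bound also holds if $|\varphi_{C,v}(y)|<\tau$. By Lemma~\ref{lemma_terms}, $\|h(y,u)-\Psi(y)\|_\infty\le200\tau$. It follows that $\|y-\Psi(y)\|_\infty\le201\tau=\delta$, and Lemma~\ref{lemma_decode} applies.
\end{proof}

\begin{lemma}\label{lemma_info}
There is a universal constant $c_1>0$ with the following property. Suppose that
\begin{equation}\label{eq_k}
\min\{M,\log Q\}\le c_1k\log N,
\end{equation}
and that an $(M,Q)$-method solves all versions of \eqref{eq_game} with accuracy $\varepsilon_0$. Then
\begin{align}
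M(\gamma^2B^2n+d)+1&\ge\tfrac14\log|\mc Z|,\label{eq_a}\\
M\gamma^2B^2n+1&\ge\tfrac14\log\frac{|\mc Z|}{Q+1}\qquad\text{if }Q+1<|\mc Z|.\label{eq_b}
\end{align}
\end{lemma}
\begin{proof}
Run the method on the random game, and let $(\hat y,\hat u,\hat z)$ be its output. We first bound the probability that $\hat y$ identifies $v_L$. For this purpose we may reveal $\mc H$, $z^*$, the gates and the background samples, which are independent of the coins and the signings.

If $M\le c_1k\log N$, use the noisy path. All sampled functions are then determined by the revealed data and $300M$ signings. Otherwise $\log Q\le c_1k\log N$, and we use the exact path. Each evaluation can then be answered with at most three questions about $P$. Recall that $\log W\asymp k\log N$. In both cases, for small enough $c_1$, Lemma~\ref{lemma_path} shows that $\hat y$ identifies $v_L$ with probability at most $1/4$. By Lemma~\ref{lemma_secret}, with either version of the gate,
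\begin{equation}\label{eq_hit}
\PP(\|\hat z-z^*\|<R)\ge\tfrac23-\tfrac14\ge\tfrac14 .
\end{equation}

Now reveal instead $\mc H$, the coins and the signings, which are independent of $z^*$, the gates and the background samples. Every point is at distance less than $R$ from at most one element of $\mc Z$. The background samples have divergence at most $M\gamma^2B^2n$ from independent fair signs.

With the noisy gate, each of the $Md$ sampled tables $(b_{i,\zeta})_\zeta$ adds $\log2$ to this divergence. Then \eqref{eq_hit} and \eqref{eq_fano} with $J=1$ give \eqref{eq_a}.

With the exact gate, consider a modified run in which evaluations are answered as if $\chi_i\equiv1$. It agrees with the true run up to the choice of the first evaluation point with $\|z-z^*\|<R$. So, on the event in \eqref{eq_hit}, some evaluation point or the output of the modified run satisfies this inequality. These points give a list of at most $Q+1$ elements of $\mc Z$. The list depends on $z^*$ only through the background samples. Then \eqref{eq_fano} gives \eqref{eq_b}.
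\end{proof}

\subsection{Choice of the parameters}

\begin{proof}[Proof of the lower bounds in Theorems \ref{theo_co} and \ref{theo_sm}]
Consider an $(M,Q)$-method that solves the class in question, with $Q\ge N^{10}$. By Lemma~\ref{lemma_class}, it solves the games used below. For the first two cases, take
$$k=\max\Big\{k_0,\ \Big\lceil\frac{\min\{M,\log Q\}}{c_1\log N}\Big\rceil\Big\},$$
so that \eqref{eq_k} holds. If $k>N^{0.7}$, then both $M$ and $\log Q$ exceed $N^{0.7}$ and the claimed bounds are immediate. So assume $k\le N^{0.7}$.

\emph{Restricted cocoercivity, $Q\le2^N$.} Take $B=1$ and $R=\sqrt n/80$. Then $\gamma=O(k/N)$, and \eqref{eq_pack} gives $|\mc Z|\ge16^n\ge4^N$. By \eqref{eq_b},
$$M=\Omega(N^2/k^2).$$
Since $k=O(\log Q/\log N)$, we get $M=\Omega((N\log N/\log Q)^2)$. Also $M=\Omega(N^{0.6})$, so $k=O(M/\log N)$. Hence $M^3=\Omega(N^2\log^2N)$.

\emph{Restricted strong monotonicity.} Take $R=\sqrt{2d}$ and $B=10R/\sqrt n\le1$. Then $\gamma=1$, $\gamma^2B^2n=200d$ and $|\mc Z|\ge2^n$. By \eqref{eq_a},
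$$M=\Omega(N/k).$$
In particular $M=\Omega(N^{0.3})$, so the same two bounds on $k$ apply. They give $M=\Omega(N\log N/\log Q)$ and $M^2=\Omega(N\log N)$.

\emph{Restricted cocoercivity, arbitrary $Q$.} Take $k=\lceil\sqrt N\rceil$, $B=1$ and $R=N^{3/8}$. If \eqref{eq_k} fails, then $M>c_1\sqrt N\log N$. Otherwise \eqref{eq_a} applies. Here $\gamma=O(N^{-1/4})$, so $\gamma^2B^2n+d=O(\sqrt N)$, while $\log|\mc Z|=\Omega(N\log N)$ by \eqref{eq_pack}. Again $M=\Omega(\sqrt N\log N)$.
\end{proof}

\section{Conclusion}\label{sec_end}

Under restricted cocoercivity alone, polynomial-time methods that access the costs through evaluations need a number of samples per agent that is quadratic in the number of agents. The stochastic FB method attains this order. The same games can be solved from about $\sqrt N$ samples per agent, but only with exponentially many evaluations.

The results have some limits. They concern a fixed accuracy and large $N$, and the constants are far from practical. The lower bounds describe the restricted assumptions themselves, not the smaller class of strongly monotone games. The subquadratic methods of Theorem~\ref{theo_co} use independent samples and box constraints. Finally, that theorem does not locate the decrease that takes place between $2^N$ and $N^{3N}$ evaluations.

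\begin{thebibliography}{99}\small

\bibitem{alacaoglu} A. Alacaoglu. How to make the gradient mapping small for constrained stochastic min-max problems and beyond. arXiv:2609.08380, 2026.

\bibitem{aldous} D. Aldous. Minimization algorithms and random walk on the $d$-cube. \emph{Annals of Probability}, 11, 1983.

\bibitem{AFSZ} I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv preprint, 2025.

\bibitem{babichenko} Y. Babichenko. Query complexity of approximate Nash equilibria. \emph{Journal of the ACM}, 63, 2016.

\bibitem{boyd} S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah. Randomized gossip algorithms. \emph{IEEE Transactions on Information Theory}, 52, 2006.

\bibitem{CL} L. Chen and L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. \emph{Journal of Machine Learning Research}, 25, 2024.

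\bibitem{DDJ} J. Diakonikolas, C. Daskalakis, and M. I. Jordan. Efficient methods for structured nonconvex-nonconcave min-max optimization. In \emph{AISTATS}, 2021.

\bibitem{DKWB} Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira. Subexponential-time algorithms for sparse PCA. \emph{Foundations of Computational Mathematics}, 24, 2024.

\bibitem{FG} B. Franci and S. Grammatico. Stochastic generalized Nash equilibrium seeking under partial-decision information. arXiv:2011.05357, 2020.

\bibitem{gadjov} D. Gadjov and L. Pavel. Single-timescale distributed GNE seeking for aggregative games over networks via forward-backward operator splitting. \emph{IEEE Transactions on Automatic Control}, 66, 2021.

\bibitem{HPV} M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{Journal of Complexity}, 5, 1989.

\bibitem{iusem} A. N. Iusem, A. Jofr\'e, R. I. Oliveira, and P. Thompson. Extragradient method with variance reduction for stochastic variational inequalities. \emph{SIAM Journal on Optimization}, 27, 2017.

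\bibitem{LSB} S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

\bibitem{LS} P. K. Lin and Y. Sternfeld. Convex sets with the Lipschitz fixed point property are compact. \emph{Proceedings of the American Mathematical Society}, 93, 1985.

\bibitem{loizou} N. Loizou, H. Berard, G. Gidel, I. Mitliagkas, and S. Lacoste-Julien. Stochastic gradient descent-ascent and consensus optimization for smooth games: Convergence analysis under expected co-coercivity. In \emph{NeurIPS}, 2021.

\bibitem{pavel} L. Pavel. Distributed GNE seeking under partial-decision information over networks via a doubly-augmented operator splitting approach. \emph{IEEE Transactions on Automatic Control}, 65, 2020.

\bibitem{rubinstein} A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In \emph{FOCS}, 2016.

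\bibitem{SS} M. V. Solodov and B. F. Svaiter. A new projection method for variational inequality problems. \emph{SIAM Journal on Control and Optimization}, 37, 1999.

\bibitem{tao} H. Tao, A. Iannelli, M. Marschner, M. Staudigl, U. V. Shanbhag, and S. Cui. Complexity guarantees for risk-neutral generalized Nash equilibrium problems. arXiv:2506.11409, 2025.

\bibitem{TN} T. Tatarenko and A. Nedi\'c. Fast distributed Nash equilibrium seeking in monotone games. arXiv:2507.11703, 2025.

\end{thebibliography}

\end{document}
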